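# Restless Bandits with Constrained Arms: Whittle's Index Policy Can Lose a Factor of N

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent contacts $M$ of $N$ information sources in each slot. The quality of a source is a hidden, positively correlated two-state Markov chain that the agent cannot influence. Its availability may depend on whether it was contacted in the previous slot. Mehta, Meshram, Kaza and Merchant proposed Whittle's index policy for this problem. We show that the policy can fail badly even when every source is indexable and has optimal threshold policies. For $M=1$, any $N\ge2$ and any $\varepsilon>0$, we construct sources on which it earns at most a fraction $1/N+\varepsilon$ of the optimum, from every initial state and for all discount factors close to one. This constant is exact for weakly correlated sources: for $M=1$, fixed $N$ and a stationary start, the worst ratio over all indexable sources and all discount factors tends to $1/N$ as the correlation tends to zero. For every $M$, the policy can also be arbitrarily worse than the myopic and uniformly random policies. From a stationary start, the discounted loss can persist as $M$ and $N$ grow in proportion.

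## I. Introduction

Consider an agent who collects information from a few of its neighbors in each slot. A neighbor may or may not have something relevant to say, and the agent finds out only by asking. A neighbor may also be unavailable, in which case asking yields less. The chance of being available can depend on whether the agent asked in the previous slot.

Mehta et al. [1] model this as a restless multi-armed bandit with constrained arms. They argue that threshold policies are optimal for one source and that sources are indexable for discount factors $\beta<1/3$. They then apply Whittle's index policy [2], which in their simulation outperforms the myopic and uniformly random policies. We ask how far these results can be strengthened toward a performance guarantee.

Earlier work gives some reason for optimism. For sources that are always available, Liu and Zhao [3] prove indexability and compute the index. Guha, Munagala and Shi [4] show that a thresholded variant of Whittle's policy then earns half of the optimal average reward, while the myopic policy can lose a factor $\Omega(N)$. Later work on constrained arms [5] gives further indexability conditions and compares the policy with a Lagrangian bound by simulation. Every finite-state arm is now known to be indexable for $\beta<1/2$ [6].

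It is also known that indexability alone does not make the policy good. Weber and Weiss [7] give a small asymptotic gap. Guha et al. [4, Sec. 8] give an $\Omega(N)$ gap for machine repair when repairs cannot be interrupted. Ghosh et al. [8] give an unbounded discounted gap, also with many arms, using arms that drop out permanently when neglected. Hong et al. [9] simulate an eight-state arm on which a related priority policy earns almost nothing. The examples in [4] and [8] are the closest to ours. In both, one decision has lasting consequences. In the model of [1], a decision has no effect on quality and affects availability for one slot only. We know of no earlier unbounded gap, or matching guarantee, for Whittle's policy in this model.

Our examples use sources that are available only after a contact. This is a setup delay, a classical obstacle to the optimality of index rules [10], [11]. The index of such a source spreads the cost of the first, wasted contact over a long run of future contacts. We arrange that the run never takes place. Just as a source becomes available, the belief about a slightly better source recovers, and the agent switches. The policy is drawn into a cycle of $N$ contacts, of which only one can pay.

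We prove the following.

- For $M=1$ and $\beta$ near one, the ratio to the optimum can be as low as $1/N+\varepsilon$. For every $M$ it can be arbitrarily small. Both bounds hold from every initial state and for the long-run average reward (Theorem 1).
- The myopic and uniformly random policies can beat Whittle's policy by an arbitrarily large factor (Corollary 1).
- For any fixed integer $N/M\ge2$, a discounted ratio of at most $M/N+\varepsilon$ can persist for all $M$, from a stationary start (Theorem 2).
- For $M=1$, indexable sources and a stationary start, $1/N$ is exactly the worst ratio in the limit of weak correlation (Theorem 3).

The proofs do not use the theorems of [1]. The model comes first.

## II. Preliminaries and Model Description

There are $N$ independent sources, and slots are numbered $t=0,1,\dots$. Source $n$ has hidden quality $X_n(t)\in\{0,1\}$ and observed availability $Y_n(t)\in\{0,1\}$. We write $A_n(t)=1$ if it is contacted and $A_n(t)=0$ otherwise. Exactly $M<N$ sources are contacted in each slot. We omit $n$ when discussing one source.

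A contact reveals $X(t)$ and earns $r(Y(t))X(t)$, where $r(1)=r$, $r(0)=\eta$ and $0\le\eta<r$. If $A(t)=a$, the source is available in the next slot with probability $\theta^a$, independently of everything else.

Quality moves from state $i$ to state $0$ with probability $\mu_i$, whatever the agent does. We use the parameters
$$\lambda=\mu_0-\mu_1\in[0,1),\qquad \omega=\frac{1-\mu_0}{1-\lambda}\in(0,1),\qquad m=r\omega .$$
These are the correlation, the stationary probability of quality $1$, and the mean reward when available.

The belief $p$ is the conditional probability of quality $1$, so $p=1-\pi$ in the notation of [1]. Without a contact it moves to
$$\Gamma p=\omega+\lambda(p-\omega).$$
After quality $i$ is observed, it moves to $\Gamma i$. Thus $k$ slots after observing $0$ it equals
$$q_k=\Gamma^k0=\omega(1-\lambda^k).$$

For a process $Z_t$, write
$$\langle Z\rangle=(1-\beta)\,\mathrm E\sum_{t\ge0}\beta^tZ_t,\qquad 0<\beta<1.$$
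The value $J$ of a policy is this average of its rewards, and $J^*$ is the optimal value. A *stationary start* means that $p_n(0)=\omega_n$ and that the $Y_n(0)$ are independent Bernoulli variables with means $\theta_n^0$.

Whittle's policy (WI) contacts the $M$ sources with the largest indices, defined below. The myopic policy (MP) contacts those with the largest expected immediate rewards. The uniformly random policy (UR) contacts a uniformly chosen set. All results hold for every tie-breaking rule.

## III. A Single-Armed Bandit Problem

A subsidy $w$ for not contacting a source is equivalent to a charge $w$ per contact. With this charge, the dynamic program is $V=\max\{V_T,V_{NT}\}$, where
$$
\begin{aligned}
U^a(p)&=\beta\big[\theta^aV(\Gamma p,1)+(1-\theta^a)V(\Gamma p,0)\big],\qquad F_i=U^1(i),\\
V_T(p,y)&=r(y)p-w+pF_1+(1-p)F_0,\qquad V_{NT}(p)=U^0(p).
\end{aligned}\tag{1}
$$
Value iteration shows that $V$ is nonnegative, nondecreasing in $p$ and convex in $w$. It also shows that the values of any two states differ by at most $r/(1-\beta)$. Hence
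$$D^w(p,y)=V_T(p,y)-V_{NT}(p)$$
is continuous in $w$, and $D^w+w$ is bounded.

**Definition 1.** A source is *indexable* if the set of states with $D^w\le0$ grows with $w$. Its *index* is $W(p,y)=\inf\{w:D^w(p,y)\le0\}$.

For an indexable source, $D^w(p,y)$ vanishes at $w=W(p,y)$ and is positive exactly when $w<W(p,y)$.

Our examples use two kinds of source, both with $0<\lambda\le1/4$.

**Definition 2.** A *warm-up* source has $\theta^0=0$, $\theta^1=1$ and $\eta=0$. A *steady* source has $\theta^0=\theta^1=1$ and $\eta=r/2$.

After slot $0$, a steady source is the classical arm of [3]. Its indexability and index are due to that paper. We include short proofs so that both kinds are treated together.

### A. Structural Results

For either kind, the availability after a slot without contact equals $\theta^0$. Let $G(p)=V_T(p,\theta^0)$, an affine nondecreasing function. Choosing the time of the next contact gives
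$$V_{NT}(p)=\max_{1\le\tau\le\infty}\beta^\tau G(\Gamma^\tau p),\tag{2}$$
$$F_i=\max\Big\{\beta V_T(\Gamma i,1),\ \max_{2\le\sigma\le\infty}\beta^\sigma G(\Gamma^\sigma i)\Big\}.\tag{3}$$
An infinite waiting time contributes $0$, and the first term of (3) corresponds to $\sigma=1$. With $f=G-\beta\,G\circ\Gamma$, we have
$$G(p)-\beta^\tau G(\Gamma^\tau p)=\sum_{0\le j<\tau}\beta^jf(\Gamma^jp).\tag{4}$$

**Lemma 1.** *For a warm-up or steady source and every $\beta$, $D^w(p,y)$ is nondecreasing in $p$ and strictly decreasing in $w$. Hence threshold policies are optimal and the source is indexable. The index is the unique zero of $w\mapsto D^w(p,y)$ and is nondecreasing in $p$.*

*Proof.* The slope of $V_T(\cdot,y)$ is $r(y)+F_1-F_0$, which is at least half the slope of $G$. Each affine function in (2) has slope at most $\lambda$ times that of $G$. So $D^w(\cdot,y)$ is a minimum of nondecreasing functions.

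For monotonicity in $w$, we show that the marginal work, in the sense of [12], is positive. Fix $p$. The functions $F_0$, $F_1$ and $V_{NT}(p)$ are convex in $w$, hence locally absolutely continuous. It suffices to prove $\partial_wD^w(p,y)<0$ wherever all three are differentiable.

At such a point, put $B(x)=-\partial_wV_T(x,y)$. This is the discounted number of contacts, including the current one. It is affine in $x$, independent of $y$, and lies in $[1,1/(1-\beta)]$. Put $h=B-\beta B\circ\Gamma$. Then $h$ is affine and $0<h(\omega)\le1$.

Let $\tau$ be any maximizer in (2), and let $\sigma$ be any maximizer in (3) for a given $i$. A maximizing term touches the maximum from below, so the two have the same derivative. Telescoping gives
$$-\partial_wD^w(p,y)=\sum_{0\le j<\tau}\beta^jh(\Gamma^jp),\qquad \sum_{0\le j<\sigma}\beta^jh(\Gamma^ji)=1.\tag{5}$$
If $h(p)>0$, every term of the first sum is positive and we are done.

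Suppose $h(p)\le0$. Let $i\in\{0,1\}$ be the endpoint on the same side of $\omega$ as $p$. Then $h$ increases along the segment from $i$ to $\omega$. Choose $k\ge0$ so that $p$ lies between $\Gamma^ki$ and $\Gamma^{k+1}i$. We have $h(\Gamma^ji)\le0$ for $j\le k$, so (5) forces $\sigma\ge k+2$.

First let $\sigma=\infty$, so that $F_i=0$. If $i=1$, both $F_0$ and $F_1$ are at their minimum value $0$. Their derivatives then vanish and $B\equiv1$, contradicting $h(p)\le0$. So $i=0$. By (3), $G(q_j)\le0$ for all $j\ge2$, and hence $G\le0$ on $[0,\omega]$. Thus $\tau=\infty$ is a maximizer, and $-\partial_wD^w=B(p)>0$.

Now let $\sigma$ be finite, and put $l=\sigma-k-1\ge1$. We claim that some maximizer satisfies $\tau\ge l$. This is trivial if $\sigma=2$. If $\sigma\ge3$, optimality in (3) gives
$$f(\Gamma^{\sigma-1}i)\le0\le f(\Gamma^\sigma i).$$
The affine function $f$ is therefore nonpositive between $i$ and $\Gamma^{\sigma-1}i$. That segment contains $\Gamma^jp$ for every $j<l$, so (4) proves the claim.

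By monotonicity of $h$ and the second identity in (5),
$$\beta^k\sum_{0\le j<l}\beta^jh(\Gamma^jp)\ \ge\ \sum_{j=k}^{\sigma-2}\beta^jh(\Gamma^ji)\ \ge\ 1-\beta^{\sigma-1}h(\Gamma^{\sigma-1}i)\ >\ 0 .$$
Since $h(\Gamma^jp)$ increases with $j$, all terms with $j\ge l$ are positive too. Hence the first sum in (5) is positive. ∎

### B. Whittle Index Computation

**Lemma 2.**

1. *For a warm-up source,*
$$W(p,0)=\beta r\,\Gamma p\ \ \text{ for }p\le\omega,\qquad W(p,0)\le m\ \ \text{ for }p\le2\omega,$$
*and $\beta m\le W(q_1,1)\le m$.*
2. *For a steady source and $k\ge1$,*
$$W(q_k,1)=\frac{mS_k}{1-q_k+\omega S_k},\qquad S_k=\sum_{j=0}^{k-1}\beta^j(\lambda^j-\lambda^k).$$

*Proof.* With $V_T$ given by (1), the right side of (3) is a contraction in $(F_0,F_1)$. It is therefore enough to guess this pair and check (3).

1) Let $w\le\beta m$, and guess the values obtained by contacting forever. Then $V_T(p,1)=G(p)+rp$ and $f(p)=\beta r\,\Gamma p-w$. For $p\ge q_1$ we have $f(\Gamma^jp)\ge-m\lambda^{j+2}$. So for every $\tau$,
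$$rp+\sum_{0\le j<\tau}\beta^jf(\Gamma^jp)\ \ge\ m(1-\lambda)-\frac{m\lambda^2}{1-\lambda}\ >\ 0 .$$
By (4), this verifies (3) and shows that $W(q_1,1)\ge\beta m$.

For $p\le\omega$, take $w=\beta r\,\Gamma p\le\beta m$. Then $f(p)=0\le f(\Gamma^jp)$ for all $j$, so $D^w(p,0)=0$.

Next let $w=m$ and $\bar q=\Gamma1$. Guess
$$F_0=0,\qquad F_1=\frac{\beta(r\bar q-m)}{1-\beta\bar q}\le\frac{r\lambda}{1-\lambda}.$$
Then $V_T(q_1,1)\le0$, and $G(p)=pF_1-m\le0$ for $p\le2\omega$. Also $V_T(\bar q,1)=F_1/\beta$ is nonnegative and at least $G(\Gamma^j\bar q)$ for every $j$. This verifies (3). Since $V_{NT}\ge0$, both upper bounds follow.

2) Let $w$ be the stated value. Define
$$f(p)=\frac{r(p-q_k)}{1-q_k+\omega S_k},\qquad G=\sum_{j\ge0}\beta^jf\circ\Gamma^j .$$
Then $f(1)=r-w$ and $\sum_{j<k}\beta^jf(q_j)=-w$. So the guess $F_0=\beta^kG(q_k)$, $F_1=\beta G(\Gamma1)$ gives $V_T(\cdot,1)=G$. The signs of $f$ show that the maximum in (3) is attained at $\sigma=k$ for $i=0$ and at $\sigma=1$ for $i=1$, which verifies the guess. Finally, $f(q_k)=0\le f(q_{k+j})$ gives $D^w(q_k,1)=0$. ∎

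## IV. Examples Where the Index Policy Fails

**Theorem 1.** *Let $L_1,\dots,L_M\ge2$ be pairwise coprime integers, and put*
$$P=\prod_iL_i,\qquad \kappa=\frac1M\sum_i\frac1{L_i},\qquad K=MP(1-\kappa).$$
*Let $\varepsilon>0$. For every sufficiently small $\lambda>0$ there are $M$ steady sources and $K$ warm-up sources, all with correlation $\lambda$, such that*
$$J^{\rm WI}\le(\kappa+\varepsilon)J^*$$
*for all $\beta$ close enough to one and all initial states. For these $\beta$, the long-run average reward of WI is also at most $\kappa+\varepsilon$ times the optimal average reward.*

For $M=1$ there are $N=L_1$ sources and $\kappa=1/N$. For any $M$, choosing large primes makes $\kappa$ arbitrarily small.

### A. The Sources

Put $N=K+M$, and note that $K\ge M$. Fix $\lambda\le1/(4N)$. All sources have the same small $\omega$, to be chosen later. We specify their means $m$, and set $r=m/\omega$.

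Put $m_j=1+4j\lambda^{P+1}$ for $0\le j\le K$. Warm-up source $j\ge1$ has mean $m_j$. Note that $m_K\le1+\lambda^P$.

At $\beta=1$ and for $L\ge2$,
$$S_L-S_{L-1}=L(1-\lambda)\lambda^{L-1},\qquad 1-\lambda\le S_{L-1}\le\frac1{1-\lambda}.$$
Hence $S_{L_i}/S_{L_i-1}>1+\lambda^P$. Give steady source $i$ a mean $m_i'$ such that, at $\beta=1$,
$$m_i'S_{L_i-1}<1,\qquad m_i'S_{L_i}>1+\lambda^P.$$
All the means are at most $1/(1-\lambda)$.

By Lemma 2 and continuity, there are $\beta_0\in[1-\lambda^{P+1},1)$ and $\omega_0>0$ with the following property. For $\beta\ge\beta_0$ and $\omega\le\omega_0$, steady source $i$ satisfies
$$W(q_{L_i-1},1)<1,\qquad W(q_{L_i},1)>m_K.\tag{6}$$
We keep $\beta$ and $\omega$ in this range.

The *age* of a source is the number of slots since its last contact, or $\infty$ if there was none. Call steady source $i$ *ready* if its age is at least $L_i$. Call a warm-up source *ready* if its age is $1$ or at least $P$.

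Let $\ell\ge P$ be the least integer with $\lambda^\ell\le\omega$. Call slot $t\ge\ell$ *quiet* if every source had quality $0$ in the preceding $\ell$ slots. In a quiet slot, a source of age $k\le\ell$ has belief $q_k$. An older source has belief in $\Gamma^\ell[0,1]\subset[q_P,2\omega]$.

In a quiet slot the indices satisfy
$$
\begin{cases}
W<1&\text{for a source that is not ready},\\
m_{j-1}<W\le m_j&\text{for warm-up source $j$ when ready},\\
W>m_K&\text{for a ready steady source}.
\end{cases}\tag{7}
$$
For steady sources this follows from (6) and Lemma 1. For warm-up sources we use Lemmas 1 and 2. At age $2\le k<P$, the index is
$$\beta m_j(1-\lambda^{k+1})\le(1+\lambda^P)(1-\lambda^P)<1.$$
When the source is ready, its index is at most $m_j$ and at least
$$\beta m_j(1-\lambda^{P+1})\ge m_j(1-2\lambda^{P+1})>m_{j-1}.$$

### B. Convergence to a Wasteful Cycle

**Lemma 3.** *Suppose (7) holds throughout an interval of slots. After the first $Q=3P(K+1)$ slots of the interval, WI contacts steady source $i$ exactly once every $L_i$ slots. It contacts each warm-up source exactly once every $P$ slots, always when that source is unavailable.*

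*Proof.* Ready steady sources outrank all others, and there are at most $M$ of them. They are therefore always contacted. So any $L_i$ consecutive slots of the interval contain a contact of steady source $i$.

Consider a slot after the first $P$, and suppose $x$ steady sources are ready. In the preceding $P-1$ slots, steady source $i$ was contacted at least $P/L_i-1$ times. If it is not ready, it was contacted at least $P/L_i$ times, because the last $L_i-1$ of those slots contain a contact. So those $P-1$ slots contain at most
$$M(P-1)-\sum_iP/L_i+x=K-M+x$$
contacts of warm-up sources. At least $M-x$ warm-up sources therefore have age at least $P$, and at least $M$ sources are ready.

Thus, after the first $P$ slots, only ready sources are contacted. The contacts of steady source $i$ then form one residue class modulo $L_i$.

We treat the warm-up sources in the order $j=K,\dots,1$. Suppose that the steady sources and the warm-up sources above $j$ already follow the stated pattern. Call a slot *full* if these sources use all $M$ contacts. The set of full slots has period $P$. Each period contains a full slot, by the Chinese remainder theorem applied to the steady sources. Each period also contains a slot that is not full, since these sources use only $MP-j$ contacts per period.

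By (7), source $j$ is contacted exactly when it is ready and the slot is not full. It is therefore contacted within $2P$ slots. It then remains ready, and is contacted in every slot up to the last slot $u$ before a full one.

It is displaced at $u+1$ and is not ready at $u+2,\dots,u+P-1$. At $u+P$ it is ready and the slot is not full, so it is contacted, at age $P\ge2$. Slot $u+P+1$ is full, and the pattern repeats. Hence source $j$ settles within $3P$ slots, which completes the induction. ∎

*Proof of Theorem 1.* Let $Z_t$ be the number of available sources contacted in slot $t$. For $t\ge1$, only these contacts earn anything.

The belief $p_n(t)$ is $\Gamma$ applied to a conditional expectation of $X_n(t-1)$. Hence
$$\mathrm E\,(p_n(t)-\omega)^+\le\lambda\,\mathrm EX_n(t-1)\le\lambda\omega+\lambda^t.$$
Since $rp\le m+r(p-\omega)^+$, we obtain
$$\mathrm E[\text{reward in slot }t]\le\frac{\mathrm EZ_t+N\lambda+N\lambda^t/\omega}{1-\lambda}.\tag{8}$$

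Consider a block of $P$ consecutive slots. If it starts late enough, then the block and the preceding $Q$ slots are all quiet except with probability at most $2N\omega(\ell+Q+P)$. This bound tends to $0$ with $\omega$, because $\ell=O(\log(1/\omega))$. When those slots are quiet, Lemma 3 gives $\sum Z_t=PM\kappa$ over the block. In every case $Z_t\le M$.

Choose $\lambda$ small and then $\omega$ small. By (8), every block starting after some $t_0$ has expected reward at most $PM(\kappa+\varepsilon/2)$. Here $t_0$ depends neither on $\beta\ge\beta_0$ nor on the initial state. So the long-run average reward of WI is at most $M(\kappa+\varepsilon/2)$, and
$$J^{\rm WI}\le M(\kappa+\varepsilon/2)+o(1)\qquad(\beta\to1),\tag{9}$$
uniformly in the initial state.

Contacting the same $M$ warm-up sources forever earns at least $M(1-\lambda^t)$ in slot $t\ge1$. Both claims follow. ∎

### C. Comparison with the Myopic and Random Policies

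**Corollary 1.** *For $\lambda$ small enough, one can add $N$ steady sources to the instance of Theorem 1 so that, for all $\beta$ close to one and all initial states,*
$$J^{\rm WI}\le(\kappa+\varepsilon)J^{\rm MP},\qquad J^{\rm WI}\le2(\kappa+\varepsilon)J^{\rm UR}.$$

*Proof.* Give the new sources reward $r=1$, correlation $\lambda$ and stationary probability $1-\lambda$. At charge $w=1$ their value function is zero, so their indices never exceed $1$. They thus rank below every ready source in (7).

Regard them as never ready, and define quiet slots using only the original sources. The proof of Lemma 3 is unchanged. A contact of a new source earns at most $1$ and, for $t\ge1$, is counted in $Z_t$. So (8) and (9) still hold.

From slot $1$ on, each new source has expected immediate reward at least $(1-\lambda)^2$. Hence MP earns at least $M(1-\lambda)^2$ per slot, and UR earns at least half of that amount. ∎

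### D. Many Sources of a Few Types

**Theorem 2.** *For every integer $L\ge2$ and every $\varepsilon>0$, there are $L$ indexable, positively correlated source types and a discount factor with the following property. For every $M$, the system with $M$ sources of each type, $M$ contacts per slot and a stationary start satisfies*
$$J^{\rm WI}\le(1/L+\varepsilon)J^*.$$

*Proof.* Take as types the $L$ sources constructed for one contact per slot and $L_1=L$. As a reference, run that small system from the stationary start with every observation equal to $0$.

The ranking (7) then holds in every slot. Some source has age at least $L$ and is ready, so the source of highest index is unique. The reference schedule therefore does not depend on $\beta\ge\beta_0$ or $\omega\le\omega_0$. Let $z_t$ indicate that its contact in slot $t$ is available. By Lemma 3, $\langle z\rangle\to1/L$ as $\beta\to1$.

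In the large system, call a source *deviant* at $t$ if, before $t$, it had quality $1$ or received an action different from the reference action for its type. Let $\nu_t$ count the deviant sources. All other sources are in their reference states.

A nondeviant source of the scheduled type can be displaced only by a deviant one, so at most $\nu_t$ of them are missed. At least $M-\nu_t$ of them outrank the other nondeviant sources, so at most $\nu_t$ of the latter are contacted. Hence
$$\mathrm E\nu_{t+1}\le3\,\mathrm E\nu_t+LM\omega,\qquad\text{and so}\qquad \mathrm E\nu_t\le3^tLM\omega.$$
Also $Z_t\le Mz_t+\nu_{t+1}$ and $Z_t\le M$.

From a stationary start, (8) holds for all $t\ge0$ without the term $N\lambda^t/\omega$. Here $N=LM$. For every $t_1$ we get
$$\frac{J^{\rm WI}}M\le\frac{\langle z\rangle+3^{t_1}L\omega+\beta^{t_1}+L\lambda}{1-\lambda}.$$
Contacting one warm-up type forever gives $J^*\ge\beta M$. Choose $\lambda$, $\beta$, $t_1$ and $\omega$ in this order. None of the choices depends on $M$. ∎

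**Remark 1.** The extreme values of $\theta^a$ and $\eta$ are not essential. Fix an instance, a discount factor and an initial state in Theorem 1, and perturb these parameters slightly. By Lemma 1 and continuity, every zero of the perturbed $D^w$ is close to the original index. Only finitely many states can occur in a fixed finite horizon. On that horizon, a policy that ranks by such zeros is therefore the original WI with some tie-breaking rule. The discounted tail is uniformly small, so the discounted bound persists with $2\varepsilon$ in place of $\varepsilon$.

## V. A Matching Guarantee for Weakly Correlated Sources

In this section $M=1$, $N\ge2$ and the start is stationary. Let $\rho_N(\lambda)$ be the infimum of $J^{\rm WI}/J^*$ over all discount factors and all sets of $N$ indexable sources with correlations in $[0,\lambda]$. The other parameters are arbitrary. In particular, a contact may raise or lower availability.

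**Theorem 3.** *For every $\lambda\in(0,1)$ we have $\rho_N(\lambda)\le1/N$. Moreover,*
$$\lim_{\lambda\downarrow0}\rho_N(\lambda)=\frac1N .$$

The inequality follows from Theorem 1. For the limit, we compare each source with a memoryless one.

### A. Nominal Rewards and Indices

Put
$$e_n=\eta_n\omega_n,\qquad d_n=\beta(\theta_n^1-\theta_n^0),\qquad c_n=e_n+d_n(m_n-e_n),\qquad c=\max_nc_n .$$
The *nominal reward* $b_n$ is $m_n$ when source $n$ is available and $e_n$ otherwise. The *nominal index* $\overline W_n$ is $m_n$ when it is available and $c_n$ otherwise. We have
$$m_n-c_n=(1-d_n)(m_n-e_n)>0,\qquad \langle Y_n\rangle=\theta_n^0+d_n\langle A_n\rangle,\tag{10}$$
where the second identity holds under every policy.

Scale the rewards so that
$$\max_n\big[e_n+\max\{\theta_n^0,\beta\theta_n^1\}(m_n-e_n)\big]=1.\tag{11}$$
Then $e_n$, $|c_n|$ and $|d_n|(m_n-e_n)$ are at most $1$. Contacting the maximizing source either in all slots or in the even slots shows that $J^*\ge1/2$.

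Define
$$\delta_n(p)=\lambda+|p/\omega_n-1|,\qquad \zeta_t=\sum_n\big(9+2m_nY_n(t)\big)\,\delta_n(p_n(t)).$$

**Lemma 4.** *Let all sources be indexable, with correlations at most $\lambda\le1/2$.*

1. *In state $(p,y)$, both $|W_n-\overline W_n|$ and $|r_n(y)p-b_n|$ are at most $(9+2m_ny)\delta_n(p)$.*
2. *If $\delta_n(p)$ and $\delta_n(p')$ are at most $(m_n-e_n)/(m_n+6)$, then $W_n(p,0)<W_n(p',1)$.*
3. *Under every policy, $\langle\zeta\rangle\le39N\lambda$.*

*Proof.* Put $\bar r=\eta+\max\{\theta^0,\theta^1\}(r-\eta)$. If $U^0$ and $U^1$ are $\Lambda$-Lipschitz, one iteration of (1) makes them $\beta\lambda(\bar r+\Lambda)$-Lipschitz. So we may take $\Lambda=\beta\lambda\bar r/(1-\beta\lambda)$, and (11) gives $\omega\Lambda\le2\lambda$.

By (1),
$$D^w(p,y)=r(y)p-w+d\Delta+\xi(p),\tag{12}$$
where
$$\Delta=D^w(q_1,1)^+-D^w(q_1,0)^+,\qquad \xi(p)=p(F_1-F_0)-\big(U^0(p)-U^0(0)\big).$$
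The function $\xi(p)$ is a difference of two numbers in $[0,\Lambda p]$. Writing $\delta=\delta(p)$, we get $|\xi(p)|\le2\delta$ and $|\xi(q_1)|\le2\delta$. Also $|p-q_1|\le\omega\delta$.

1) Clearly $|r(y)p-b|\le b\delta$. Take $w=W(p,y)$. Then $D^w(p,y)=0$, so (12) gives $|D^w(q_1,y)|\le(b+4)\delta$.

If $y=1$, then $0\le\Delta\le(m+4)\delta$, and (12) gives $|W-m|\le(2m+6)\delta$.

If $y=0$, use $D^w(q_1,1)-D^w(q_1,0)=(r-\eta)q_1$ to get $|\Delta-(r-\eta)q_1|\le5\delta$. Since $d(r-\eta)q_1$ is within $\lambda$ of $d(m-e)$, equation (12) gives $|W-c_n|\le9\delta$.

2) Let $\delta$ now be the larger of $\delta(p)$ and $\delta(p')$. By (12), for every $w$,
$$D^w(p',1)-D^w(p,0)\ge m-e-(m+5)\delta>0.$$
Take $w=W(p,0)$ and use indexability.

3) We have $p(0)=\omega$. For $t\ge1$, Jensen's inequality gives
$$\mathrm E|p(t)-\omega|\le\lambda\,\mathrm E|X(t-1)-\omega|\le2\lambda\omega.$$
Thus $\mathrm E\,\delta(p(t))\le3\lambda$. The belief $p(t)$ is determined before $Y(t)$ is drawn, so by (11),
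$$\langle mY\delta\rangle\le3\lambda m\big[(1-\beta)\theta^0+\beta\max\{\theta^0,\theta^1\}\big]\le6\lambda.$$
Summing over the sources proves the claim. ∎

### B. Proof of Theorem 3

Take any sequence of instances, scaled as in (11), with $\lambda\to0$. Since $J^*\ge1/2$, it suffices to prove $J^*\le NJ^{\rm WI}+o(1)$ along a subsequence. We may assume that $\beta$, $\theta_n^a$, $e_n$, $c_n$ and $m_n$ converge, allowing $m_n\to\infty$. Divide the sources into three classes:

- the *high* sources $\mathcal H$, for which $\lim(m_n-c)>0$;
- the *sticky* sources $\mathcal S$, which are not high and satisfy $d_n\to1$ and $\lim(m_n-e_n)>0$;
- the remaining *low* sources $\mathcal L$.

Let $R_{\mathcal H}$, $R_{\mathcal S}$ and $R_{\mathcal L}$ be the sums of $\langle b_nA_n\rangle$ over these classes under WI. By Lemma 4, their total is $J^{\rm WI}+o(1)$. Below, $C$ denotes a constant that does not change along the sequence, and we discard finitely many instances where needed.

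*Step 1: an upper bound on the optimum.* We use Whittle's Lagrangian bound [2] at charge $c$. Put
$$u_n=\frac{(m_n-c)^+}{1-d_n},\qquad g_n=\theta_n^0u_n,\qquad s_n=c-e_n-d_nu_n .$$
By (10), every policy satisfies
$$g_n+c\langle A_n\rangle=\langle b_nA_n\rangle+\big\langle u_nY_n(1-A_n)+(c-m_n)^+Y_nA_n+s_n(1-Y_n)A_n\big\rangle.\tag{13}$$
Moreover,
$$s_n=c-c_n+d_n(m_n-e_n-u_n),\qquad 0\le m_n-e_n-u_n\le\frac{c-c_n}{1-d_n}.$$
So $s_n$ lies between $c-c_n$ and $(c-c_n)/(1-d_n)$, and the last average in (13) is nonnegative. Summing (13) for an optimal policy gives $J^*\le c+\sum_ng_n+o(1)$.

Since $\theta_n^0\le1-d_n$, we have $g_n\le(m_n-c)^+\to0$ for $n\notin\mathcal H$. From now on, all averages refer to WI. As $\sum_n\langle A_n\rangle=1$,
$$J^*\le\sum_{n\in\mathcal H}\big(g_n+c\langle A_n\rangle\big)+\sum_{n\notin\mathcal H}c\langle A_n\rangle+o(1).\tag{14}$$

By Lemma 4, the nominal index of the contacted source is within $\zeta_t$ of the largest nominal index. The largest is at least $c$. In particular,
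$$(c-c_n)\langle(1-Y_n)A_n\rangle\le\langle\zeta\rangle,\qquad (c-m_n)\langle Y_nA_n\rangle\le\langle\zeta\rangle.\tag{15}$$

*Step 2: high sources.* Let $H_t=\sum_{n\in\mathcal H}b_n(t)A_n(t)$. We claim that
$$m_nY_n(t)\le H_t+C\zeta_t\qquad(n\in\mathcal H).\tag{16}$$
Suppose $Y_n(t)=1$. If the contacted source is high and available, then $H_t\ge m_n-\zeta_t$. Otherwise its nominal index is at most $c+o(1)$, so $\zeta_t\ge m_n-c-o(1)\ge m_n/C$. This proves (16).

For a high source, $1-d_n$ stays away from zero. Otherwise $m_n-e_n$ would be bounded, and (10) would give $m_n-c_n\to0$. Hence $s_n\le C(c-c_n)$. Insert (15), (16) and $u_n\le m_n$ into (13) to get
$$g_n+c\langle A_n\rangle\le\langle HA_n\rangle+\langle H(1-A_n)\rangle+o(1)=R_{\mathcal H}+o(1).\tag{17}$$

Let $I_t$ indicate that slot $t$ begins a maximal block of consecutive contacts of high sources. If $I_t=1$ and source $n$ is contacted, then by (16),
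$$c-\zeta_t\le\overline W_n\le H_t+\beta\theta_n^1m_n\le H_t+\beta\,\mathrm E_t[H_{t+1}+C\zeta_{t+1}].$$
Here $\mathrm E_t$ conditions on the history through the decision in slot $t$. Two consecutive slots cannot both begin a block. So when we sum with discount weights, each $H_t$ is counted at most once, and
$$c\langle I\rangle\le R_{\mathcal H}+o(1).\tag{18}$$

*Step 3: low sources.* By (15), every source satisfies
$$c\langle A_n\rangle\le\langle b_nA_n\rangle+d_n(m_n-e_n)\langle(1-Y_n)A_n\rangle+o(1).\tag{19}$$
For a low source, the second term on the right tends to zero. If $\lim(c-c_n)>0$, this follows from (15). Otherwise $m_n-c_n\to0$, because the source is not high. As it is not sticky either, (10) forces $m_n-e_n\to0$. Therefore
$$c\sum_{n\in\mathcal L}\langle A_n\rangle\le R_{\mathcal L}+o(1).\tag{20}$$

*Step 4: sticky sources.* Suppose $\mathcal S$ is nonempty. Then $\beta\to1$, and every sticky source has $\theta_n^0\to0$ and $\theta_n^1\to1$. Also $0\le d_n(m_n-e_n)\le c\le1$.

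Call slot $t\ge1$ *regular* if every sticky source satisfies
$$Y_n(t)=A_n(t-1),\qquad \delta_n(p_n(t))\le\frac{m_n-e_n}{m_n+6}.$$
The last bound has a positive limit. By Markov's inequality and the limits above, the remaining slots, including slot $0$, have expected discounted frequency $o(1)$.

A *stretch* is a maximal interval of regular slots in each of which a sticky source is contacted. We claim that within a stretch, no source is contacted twice while unavailable.

Suppose $n$ is contacted while unavailable. It then stays available up to and including the slot in which WI switches to another source. That source is unavailable, and its index is at least the current index of $n$. By part 2 of Lemma 4, this exceeds every index that $n$ can have while unavailable in a regular slot. Repeating the argument shows that the indices of successive unavailable contacts increase. So $n$ cannot occur among them again, which proves the claim.

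A stretch thus contains at most $|\mathcal S|$ unavailable contacts. The slot before it is irregular, or has a low contact, or ends a block of high contacts. Charge the stretch to that slot in the first two cases, and to the first slot of the block in the third. Within each case, different stretches are charged to different slots. Earlier slots have larger discount weights, so
$$\sum_{n\in\mathcal S}\langle(1-Y_n)A_n\rangle\le|\mathcal S|\Big(\sum_{n\in\mathcal L}\langle A_n\rangle+\langle I\rangle\Big)+o(1).$$
Together with (18)–(20), this gives
$$c\sum_{n\in\mathcal S}\langle A_n\rangle\le R_{\mathcal S}+|\mathcal S|(R_{\mathcal L}+R_{\mathcal H})+o(1).\tag{21}$$
This also holds trivially when $\mathcal S$ is empty.

*Step 5: summation.* Substituting (17), (20) and (21) into (14) gives
$$J^*\le(|\mathcal H|+|\mathcal S|)R_{\mathcal H}+(1+|\mathcal S|)R_{\mathcal L}+R_{\mathcal S}+o(1).$$
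We have $|\mathcal H|+|\mathcal S|\le N$. Also $1+|\mathcal S|\le N$ unless $\mathcal L$ is empty, in which case $R_{\mathcal L}=0$. Hence $J^*\le NJ^{\rm WI}+o(1)$. ∎

### C. The Origin of the Loss

For weakly correlated sources, the factor $N$ requires both that contacts affect availability and that the policy reacts to its beliefs.

**Proposition 1.** *Under the assumptions of Lemma 4, the following hold with absolute implied constants.*

1. *If $\theta_n^0=\theta_n^1$ for all $n$, then $J^{\rm WI}\ge(1-O(N\lambda))J^*$.*
2. *If $\theta_n^0\le\theta_n^1$ for all $n$, the policy that ignores beliefs and contacts a source of largest nominal index earns at least $(1/3-O(N\lambda))J^*$.*

*Proof.* 1) Nominal indices now equal nominal rewards, and the law of the availabilities does not depend on the policy. By Lemma 4, both $J^{\rm WI}$ and $J^*$ are within $O(N\lambda)$ of $\langle\max_nb_n\rangle$. Recall that $J^*\ge1/2$.

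2) Let $R$ be the nominal value of this policy. Whenever a source with $m_n>c$ is available, the policy earns a nominal reward of at least $m_n$. If it contacts an available source, it earns at least $c$. If it contacts an unavailable source $n$, then $m_n>c_n=c$ and $c\le e_n+\beta\theta_n^1m_n$. In both cases, the current nominal reward plus $\beta$ times the expected next one is at least $c$. Hence $c\le2R$.

Couple the availabilities so that $Y_n\ge Y_n^0$, where the $Y_n^0(t)$ are Bernoulli with mean $\theta_n^0$ and do not depend on the policy. By (10), $\langle Y_n-Y_n^0\rangle=d_n\langle A_n\rangle$. So every policy satisfies
$$\langle b_nA_n\rangle\le c_n\langle A_n\rangle+\langle m_nY_n^0A_n\rangle.$$
For sources with $m_n\le c$, use $b_n\le c$ instead. The nominal value of any policy is then at most
$$c+\Big\langle\max_{n:\,m_n>c}m_nY_n^0\Big\rangle\le3R,$$
where an empty maximum is zero. Lemma 4 completes the proof. ∎

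## VI. Concluding Remarks

In the constrained-arm model, threshold optimality and indexability do not yield a constant-factor guarantee for Whittle's policy, even when they hold for every discount factor. With one contact per slot and a stationary start, the worst ratio over indexable sources is exactly $1/N$ in the limit of weak correlation. A one-slot effect on availability, combined with an arbitrarily small correlation in quality, is enough to produce this loss.

These are worst-case results, and they do not conflict with the simulation in [1], where $\theta^0=\theta^1$. Our examples use rare relevant information and long horizons. For $M=1$ the construction needs $1/(1-\beta)\ge(4N)^{N+1}$. We have not determined whether much shorter horizons suffice, whether stronger correlation can push the ratio below $1/N$, or what the exact worst ratio is for $M\ge2$.
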